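# THE CRITICAL DIMENSION OF DIFFERENTIALLY PRIVATE FREQUENT-SUBARRAY MINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The frequent substrings of $n$ private strings of length $\ell$ can be found under user-level $\varepsilon$-differential privacy with additive error $\tilde O(\ell/\varepsilon)$, which is near-linear in the size of one record. We ask whether this remains possible when records are $d$-dimensional arrays of side $\ell$ and patterns are subarrays.

When frequency counts the users who hold a pattern, it is possible exactly up to dimension three. For every fixed $d\ge2$, we give a polynomial-time algorithm with error $\tilde O(\ell^{\max\{d,\,3(d-1)/2\}}/\varepsilon)$. We prove a lower bound that matches up to polylogarithmic factors, already for binary arrays and polynomially many users. We also determine how the error depends on $n$, and show that it becomes $\tilde\Theta(\ell^{d-1}/\varepsilon)$ under approximate privacy. When frequency counts all occurrences, the same lower bounds hold, and we attain the near-optimal error $\tilde O(\ell^2/\varepsilon)$ for images.

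## 1 INTRODUCTION

Many personal records are grids rather than sequences. An image has two axes, a video has three, and a time series of volumetric scans has four. The counterpart of a recurring phrase in such data is a recurring rectangular patch. An unusual patch can identify its owner, so a mining algorithm should protect each contributed array as a whole.

For strings, the cost of this protection is understood up to logarithmic factors. Bernardini, Bille, Gørtz, and Steiner (2025) (BBGS) obtained additive error $\tilde O(\ell/\varepsilon)$ under differential privacy (DP), together with a nearly matching lower bound. Guo et al. (2027) made the running time near-linear. Anonymous (2027) lowered the error to $O(\frac{\ell\log(n\ell)}{\varepsilon}\log\frac{n\ell}{\beta})$ by searching a single monotone tree.

All three works rest on one fact: the $\Theta(\ell^2)$ substrings of a record lie on only $\ell$ paths of a trie. Arrays have no such property. An array of $\ell^d$ distinct symbols has $\Omega(\ell^{2d-1})$ subarrays with the same sum of side lengths, and none of them contains another. This leads to the following question.

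*In which dimensions can frequent patterns be mined privately with error near-linear in the size of one record?*

For user frequency, the answer is $d\le3$. Table 1 summarizes the bounds.

| Reference | Frequency | General $d\ge2$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|---|
| String algorithms with group privacy | occurrence | $\ell^{2d-1}$ | $\ell^3$ | $\ell^5$ | $\ell^7$ |
| Theorem 4.5 | occurrence | $\ell^{2d-2}$ | $\ell^2$ | $\ell^4$ | $\ell^6$ |
| Theorem 4.1 | user | $\ell^{\max\{d,3(d-1)/2\}}$ | $\ell^2$ | $\ell^3$ | $\ell^{4.5}$ |
| Theorem 5.1 (lower bound) | both | $\ell^{\max\{d,3(d-1)/2\}}$ | $\ell^2$ | $\ell^3$ | $\ell^{4.5}$ |

Table 1: Additive error under $\varepsilon$-DP, omitting $1/\varepsilon$ and polylogarithmic factors. The lower bound holds once $n\ge\ell^{2d-2}/\varepsilon$.

### 1.1 Our Contributions

First, we determine the optimal error for user frequency in every fixed dimension, up to polylogarithmic factors, under both pure and approximate DP. The algorithms run in polynomial time and estimate all frequencies. The lower bounds apply even to discovery at one threshold.

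Second, we determine the dependence on the number of users (Corollary 5.2). Beyond dimension three, there is an intermediate range in which the error grows as a power of $n$. For $d=4$, it is $\tilde\Theta(\ell^3n^{1/4}\varepsilon^{-3/4})$ throughout $\ell^4\le\varepsilon n\le\ell^6$.

Third, for occurrence frequency we save a factor of $\ell$ over the reduction to strings in every dimension $d\ge2$. This is optimal for images up to polylogarithmic factors. For occurrence frequency with $d\ge3$, our bounds do not match. We have not optimized the logarithmic factors or the degree of the running time.

### 1.2 Technical Overview

**Charts for Long Patterns.** Consider a public list of strings of length about $K$. A trie charges a text of length $\ell$ once per starting position. We instead cut each listed string in two, so that any text has only $\tilde O(\ell/K)$ relevant cut positions. Heavy-light decompositions of the left and right parts place each listed string in a planar grid, which we call a chart. The strings present in a text are then those in a union of $\tilde O(\ell/K)$ quadrants.

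**Why Dimension Three.** We read a pattern along its longest side, of length about $K$, as a string of slices. A record yields $O((K\ell)^{d-1})$ texts, and hence a feature vector of squared norm $\tilde O(\ell^dK^{d-2})$. The part of the record that matters at this scale also compresses to $\tilde O(\ell^d/K)$ bits. Pure privacy costs the norm times the square root of the description length:
$$\frac1\varepsilon\sqrt{\ell^dK^{d-2}}\cdot\sqrt{\ell^d/K}=\frac{\ell^d}{\varepsilon}K^{(d-3)/2}.\tag{1}$$
Small patterns dominate below dimension three, and large patterns dominate above it.

**The Lower Bound.** We place private bits on two opposite antichains of the grid. A box with a corner on each antichain sees exactly two of these bits, so its frequency is a two-way marginal. Tiling the record with this gadget shows that (1) is tight at each scale.

**Counting Occurrences.** A periodic pattern can occur many times in one record. For images, a second heavy-light decomposition reduces the problem to patterns that are exact tilings. The mixed differences of their counts are Euler characteristics of planar graphs, and we bound the total magnitude of these differences.

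### 1.3 Comparison with Prior Work

We know of no earlier error bounds for this problem with $d\ge2$. Two baselines follow from existing results once a candidate family (Lemma 4.2) is available.

The first splits a record into $O(\ell^{2d-2})$ strings of slices and runs a string algorithm under group privacy. This gives the first row of Table 1. The optimal tree mechanism of Lebeda & Wu (2027) improves logarithmic factors in tree search, but does not reduce the number of affected paths.

The second applies general query release (Fitzsimons, 2026; Zou, 2026). For user frequency it gives error $\tilde O(\sqrt{n\ell^d/\varepsilon})$, which grows polynomially in $n$, and it takes exponential time.

**Organization.** Section 2 defines the problem, Section 3 constructs the charts, Section 4 gives the algorithms, and Section 5 states the lower bounds. Appendix A credits the techniques we adapt, Appendix B collects tools, and Appendices C–F contain the remaining proofs.

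## 2 PROBLEM SETUP

**Notation and Data Model.** Fix $d\ge2$, and let $n,\ell,|\Sigma|\ge2$, $\varepsilon\in(0,1]$, and $\beta\in(0,1/2)$. A *record* is an array indexed by $[\ell]^d$ with entries in $\Sigma\cup\{\bot\}$. The blank $\bot$ allows smaller arrays to be padded. A *pattern* is a box-shaped array over $\Sigma$ with all sides in $[\ell]$.

Let $f_S(P)$ be the number of positions at which $P$ occurs in $S$. For a dataset $\mathcal D\doteq(S_1,\dots,S_n)$, the *occurrence frequency* and the *user frequency* of $P$ are
$$f_{\mathcal D}(P)\doteq\sum_i f_{S_i}(P),\qquad u_{\mathcal D}(P)\doteq|\{i:f_{S_i}(P)>0\}|.$$
For strings, these are the substring count and the document count of BBGS.

Constants may depend on $d$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(n\ell|\Sigma|/\beta)$, and of $\log(2/\delta)$ under approximate privacy. Polynomial time means expected time polynomial in $n$, $\ell$, and $|\Sigma|$, with real arithmetic and exact noise sampling.

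**Definition 2.1** (Differential privacy). *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all events $E$ and all $\mathcal D,\mathcal D'$ that differ by replacing one record. It is $\varepsilon$-DP if this holds with $\delta=0$.*

**Definition 2.2** (Discovery and frequency tables). *Fix one of the two frequencies. A $(\tau,\alpha)$-heavy-hitter set contains every pattern of frequency at least $\tau+\alpha$ and none of frequency below $\tau-\alpha$. A table with error $\alpha$ estimates the frequency of every pattern within $\alpha$, where unlisted patterns have estimate zero.*

Thresholding a table gives a $(\tau,\alpha)$-heavy-hitter set for every $\tau>0$.

## 3 HEAVY-PATH CHARTS FOR STRINGS

Let $K$ be a power of two and $m\ge2$. Let $\mathcal G$ be a set of at most $m$ strings with lengths in $[K,2K)$, over any ordered alphabet. Call $P\in\mathcal G$ *periodic* if its smallest period is at most $K/8$, and *aperiodic* otherwise.

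Suppose that every $P\in\mathcal G$ is given a factorization $P=L_P\circ R_P$. The *cut* of an occurrence of $P$ is the position at which $R_P$ begins. A position of a text is *active* if it is the cut of some occurrence of an aperiodic member, or of the leftmost occurrence of a periodic member.

**Lemma 3.1** (Sparse cuts). *Factorizations can be found in expected polynomial time such that, in every text, any $K$ consecutive positions include $O(\log m)$ active ones.*

The proof appears in Appendix C.

Build one trie of the reversed strings $L_P$ and another of the strings $R_P$, and decompose both into heavy paths. A *chart* is a pair of heavy paths, one from each trie. Assign to $P$ the point
$$z_P\doteq(c_P,|L_P|,|R_P|),$$
where $c_P$ is the pair of paths containing its two trie nodes. A *quadrant* is a set $\{c\}\times[0,x]\times[0,y]$ with $x,y<2K$.

**Theorem 3.2** (Charts). *For every text $X$ of length $\ell\ge K$, one can compute $O((\ell/K)\log^3(mK))$ quadrants whose union contains $z_P$ if and only if $P$ occurs in $X$.*

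*Proof.* Fix a position $i$. Descend the first trie by reading $X$ leftward from $i-1$, and the second by reading rightward from $i$, as far as possible. Each descent meets $O(\log(mK))$ heavy paths. For each pair $c$ of paths met, record the quadrant in chart $c$ bounded by the greatest depths reached on those paths.

A node of a heavy path is visited exactly when the descent reaches at least its depth on that path. Hence $P$ has an occurrence with cut $i$ if and only if $z_P$ lies in a quadrant recorded at $i$. That quadrant is unique, since the recorded charts are distinct. Now take the quadrants of all active positions and apply Lemma 3.1. □

## 4 REDUCTION FROM FREQUENT-SUBARRAY DISCOVERY TO CHARTS

**Theorem 4.1** (User frequency). *There is a polynomial-time $\varepsilon$-DP mechanism that, with probability at least $1-\beta$, outputs a user-frequency table with error*
$$\tilde O\big(\ell^{\max\{d,\,3(d-1)/2\}}/\varepsilon\big).$$
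*For $\delta\in(0,1)$, there is such an $(\varepsilon,\delta)$-DP mechanism with error $\tilde O(\ell^{d-1}/\varepsilon)$.*

The reduction uses three lemmas. The first limits the patterns that need an estimate.

**Lemma 4.2** (Candidates). *A polynomial-time $\varepsilon$-DP mechanism outputs a family $\mathcal F$ of at most $m=(n\ell)^{O(1)}$ patterns that is closed under taking subarrays. With probability at least $1-\beta$, it contains every pattern whose frequency, of either kind, exceeds a bound $\tilde O(\ell^d/\varepsilon)$. For user frequency under $(\varepsilon,\delta)$-DP, the bound improves to $\tilde O(\ell^{d/2}/\varepsilon)$.*

For an axis $j$ and a power of two $K\le\ell$, let $\mathcal F_{j,K}$ consist of the candidates whose sides are all below $2K$ and whose side along $j$ is at least $K$. These $O(\log\ell)$ classes cover $\mathcal F$. The next two lemmas supply the two factors in (1).

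**Lemma 4.3** (Features). *Each class has an efficiently computable map $\psi$ from records to vectors of polynomial dimension, with $\|\psi(S)\|_2^2\in\tilde O(\ell^dK^{d-2})$. For each $P\in\mathcal F_{j,K}$, the indicator that $P$ occurs in $S$ is the sum of $O(\log^2\ell)$ coordinates of $\psi(S)$, chosen independently of $S$.*

**Lemma 4.4** (Descriptions). *Each class has a set $\mathcal X$ of descriptions, with $\ln|\mathcal X|\in\tilde O(\ell^d/K)$, each of which decodes to a record. Every record can be encoded so that its decoding contains the same members of $\mathcal F_{j,K}$ as the record itself. Encoding, decoding, and uniform sampling from $\mathcal X$ take polynomial time.*

**Algorithm 1: PrivateSubarrayTable**

1. Compute $\mathcal F$ with half of the privacy budget, and divide the rest among the classes.
2. For each class, encode every record and evaluate $\psi$ on its decoding.
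3. Release the sum of these vectors with the noise of Lemma B.2.
4. Estimate each candidate by summing its coordinates in one class that contains it.

The three lemmas and Theorem 4.1 are proved in Appendix D. Occurrence frequency needs a separate argument, given in Appendix E.

**Theorem 4.5** (Occurrence frequency). *There is a polynomial-time $\varepsilon$-DP mechanism that, with probability at least $1-\beta$, outputs an occurrence-frequency table with error $\tilde O(\ell^{2d-2}/\varepsilon)$.*

## 5 LOWER BOUNDS

**Theorem 5.1** (Lower bounds). *There is a constant $C$ such that the following holds for all sufficiently large $\ell$, for binary records, and for either frequency. In each case below, there is a threshold $\tau$ at which every mechanism that outputs a $(\tau,\alpha)$-heavy-hitter set with probability at least $2/3$ satisfies the stated bound.*

1. *Under $\varepsilon$-DP, if $n\ge\ell^d$ and $k$ is an integer with $C\log\ell\le k\le\ell/C$, then*
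$$\alpha\in\Omega\Big(\min\Big\{\frac{\ell^d}{\varepsilon}k^{(d-3)/2},\ \frac{n}{k^{(d-1)/2}}\Big\}\Big).$$
2. *Under $(\varepsilon,\delta)$-DP, if $\delta\le\varepsilon\le1/576$ and $n\ge\ell^{2d-2}/\varepsilon$, then $\alpha\in\Omega(\ell^{d-1}/\varepsilon)$.*

For $n\ge\ell^{2d-2}/\varepsilon$, the two extreme choices of $k$ give $\tilde\Omega(\ell^d/\varepsilon)$ and $\Omega(\ell^{3(d-1)/2}/\varepsilon)$. Intermediate choices settle smaller datasets.

**Corollary 5.2** (Dependence on $n$). *Let $d\ge3$, $\beta=1/3$, and $n\ge\ell^d/\varepsilon$, with $\ell$ sufficiently large. For user frequency, the optimal $\varepsilon$-DP error of tables, and of discovery at the worst threshold, is*
$$\tilde\Theta\Big(\frac{\ell^d}{\varepsilon}\kappa^{(d-3)/2}\Big),\qquad\kappa\doteq\min\Big\{\ell,\ \Big(\frac{\varepsilon n}{\ell^d}\Big)^{1/(d-2)}\Big\}.$$

For $d\ge4$ and $\kappa<\ell$, we do not claim polynomial time for this upper bound. Both proofs appear in Appendix F.

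## APPENDIX

## A Related Work

**String and Geometric Techniques.** Lemma 4.2 extends the doubling construction of BBGS, who also brought heavy paths to private substring counting. Lemma 3.1 adapts the synchronizing sets of Kempa & Kociumaka (2019) to a fixed list of patterns and arbitrary texts. Pairs of heavy paths appear in Gagie et al. (2013). Decomposing unions of quadrants is standard in colored range counting (Kaplan et al., 2008). Our count of primitive tiles follows the bound on two-dimensional repetitions of Apostolico & Brimkov (2000). Two opposite antichains are the classical source of quadratically many maximal empty rectangles (Naamad et al., 1984).

**Private Linear Queries.** Lemma B.2 is a Gaussian instance of the smoothing principle of Zou (2026), which combines a rare input perturbation with a curvature bound. We prove it in a form that needs only samples from the universe. The rates for two-way marginals behind Theorem 5.1 are known; see Kasiviswanathan et al. (2010), Nikolov (2023), and Chen et al. (2026). We need versions for thresholded outputs and several parallel instances, and prove them by packing (Hardt & Talwar, 2010) and reconstruction.

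## B Preliminaries

We use composition, group privacy, and the Laplace and Gaussian mechanisms (Dwork & Roth, 2014). In a tree with $m$ nodes, a root-to-node path meets at most $1+\log_2m$ heavy paths (Sleator & Tarjan, 1983).

**Lemma B.1** (Periodicity (Fine & Wilf, 1965)). *If two substrings of a string have periods $q,q'$ and overlap in at least $q+q'$ positions, then their union has period $\gcd(q,q')$.*

**Lemma B.2** (Smoothed Gaussian noise). *Let $\mathcal X$ be finite, and let $\|\psi(x)\|_2\le\Delta$ for all $x\in\mathcal X$. The sum $\sum_i\psi(x_i)$ can be released under $\varepsilon$-DP by adding a centered spherical Gaussian and an independent vector that is zero with probability at least $1-\beta$. The Gaussian has coordinate standard deviation $\Delta\sqrt{8\ln(2|\mathcal X|/\beta)}/\varepsilon$. Generating the noise takes $O(1)$ uniform samples from $\mathcal X$ in expectation.*

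*Proof.* Put $L\doteq\ln(2|\mathcal X|/\beta)$, $t\doteq4L/\varepsilon\ge1$, and $s^2\doteq2t\Delta^2/\varepsilon$. Draw $R$ with $\Pr[R=r]=(1-\beta)\beta^r$ for $r\ge0$. Add the noise
$$\mathcal N(0,s^2I)+t\sum_{i=1}^R\sigma_i\psi(y_i),$$
where the $\sigma_i$ are uniform signs and the $y_i$ are uniform in $\mathcal X$, all independent. Let $p$ be its density, and let $p_r$ be its density given $R=r$.

Fix $v=\pm\psi(x)$. The last summand equals $-v$ with probability at least $1/(2|\mathcal X|)$, so $p_{r+1}(z)\ge p_r(z+tv)/(2|\mathcal X|)$. Summing over $r$ gives $p(z+tv)\le e^Lp(z)$.

The function $h(\theta)\doteq\ln p(z+\theta v)+\theta^2\|v\|_2^2/(2s^2)$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Therefore
$$\ln\frac{p(z+v)}{p(z)}\le h(1)-h(0)\le\frac{h(t)-h(0)}{t}\le\frac Lt+\frac{t\Delta^2}{2s^2}=\frac\varepsilon2.$$
Replacing one record amounts to two such shifts. □

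**Lemma B.3** (Query release (Zou, 2026, Theorem 2)). *Given $m$ functions from a finite set $\mathcal X$ to $[0,1]$, an $\varepsilon$-DP mechanism estimates their sums over $n$ records within $O\big(\sqrt{n\log(2|\mathcal X|/\beta)\log(2m)/\varepsilon}\big)$, simultaneously with probability at least $1-\beta$.*

## C Proof of the Sparse-Cut Lemma

*Proof of Lemma 3.1.* Any factorizations work if $K<8$. Otherwise put $\gamma\doteq K/8$. A *block* is a substring of length $4\gamma$, and it is periodic if it has a period at most $\gamma$. We distinguish three types of $P$ and bound the active positions of each type.

**Type 1: $P$ is periodic.** Let $q$ be its smallest period. By Lemma B.1, each of its blocks also has smallest period $q$. Cut before the first occurrence of its lexicographically least block, so that $|L_P|<q$.

Suppose $i<i'<i+\gamma$ are the cuts of the leftmost occurrences of periodic $P,P'$, with smallest periods $q,q'$. These occurrences overlap in at least $3\gamma$ positions. Their union $U$ thus has period $\gcd(q,q')$, which forces $q=q'$.

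Every block of $U$ appears in both $P$ and $P'$, so the blocks at $i$ and $i'$ are equal. Hence $i'-i$ is a period of that block, and it is a multiple of $q$ by Lemma B.1. If $i'-i\ge2q$, the occurrence of $P'$ starts after $i+q$ and can be shifted left by $q$ within $U$. This contradicts its being leftmost. Therefore $i'=i+q$, and any $\gamma$ consecutive positions include at most two active positions of this type.

**Type 2: $P$ is aperiodic but has a periodic block.** If all its blocks were periodic, repeated use of Lemma B.1 would make $P$ periodic. So some nonperiodic block is adjacent to a periodic one. Its prefix or its suffix of length $4\gamma-1$ then has a period at most $\gamma$. Cut before this nonperiodic block.

Suppose two blocks of the prefix kind start at $i<i'<i+\gamma$ in a text. Their prefixes overlap in at least $3\gamma$ positions, so the union of the prefixes has a period at most $\gamma$. This union contains the block at $i$, a contradiction. The suffix kind is symmetric. Any $\gamma$ consecutive positions again include at most two active positions of this type.

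**Type 3: $P$ has no periodic block.** Any $\gamma$ consecutive blocks of $P$ are then distinct. Mark each distinct block of the type-3 strings independently with probability $\min\{1,C'\ln m/\gamma\}$, for a large constant $C'$.

The blocks of $P$ are covered by twelve groups of $\gamma$ consecutive blocks. By Chernoff and union bounds, with probability at least $1/2$, every type-3 string has between $1$ and $O(\log m)$ positions that start a marked block. Resample until this holds, and cut each string before a marked block.

Fix $K$ consecutive positions of a text. The block starts within an occurrence of a type-3 string form an interval of length between $4\gamma$ and $12\gamma$. Choose an inclusion-minimal family of these intervals covering the type-3 active positions in the window. No point lies in three of them, and all lie in a range of length $32\gamma$, so there are at most sixteen. Each contains $O(\log m)$ starts of marked blocks. □

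## D Proof of the Main Theorem

*Proof of Lemma 4.2.* There are $O(\log^d\ell)$ shapes whose sides are powers of two. Process them by increasing volume, with equal shares of the privacy budget. The universe for the unit shape is $\Sigma$. For any other shape, halve one side, and let the universe consist of all concatenations of two retained patterns of the halved shape.

The frequencies of one shape have $\ell_1$-sensitivity at most $2\ell^d$. User frequencies also have $\ell_2$-sensitivity at most $\sqrt{2\ell^d}$. Add Laplace or Gaussian noise accordingly, and retain the $n\ell^d$ patterns with the largest noisy values, or all of them if there are fewer. With probability at least $1-\beta$, every noise value has magnitude at most $\eta$, where $\eta\in\tilde O(\ell^d/\varepsilon)$ or $\eta\in\tilde O(\ell^{d/2}/\varepsilon)$, respectively.

On this event, every pattern of a processed shape with frequency above $2\eta$ is retained. Indeed, its halves are at least as frequent, so by induction it belongs to the universe. Its noisy value exceeds $\eta$. Only patterns that occur in the data can have such a value, and there are at most $n\ell^d$ of them.

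Any pattern is covered by its $2^d$ corner subarrays of the largest processed shape that fits inside it. Enumerate the patterns whose corner subarrays were all retained, and let $\mathcal F$ consist of their subarrays. This family has size $(n\ell)^{O(1)}$ and contains every pattern of frequency above $2\eta$. □

*Proof of Lemma 4.3.* Read each member of $\mathcal F_{j,K}$ along axis $j$ as a string of $(d-1)$-dimensional slices, and build the charts for these strings. A choice of intervals of length below $2K$ on the other axes turns a record $S$ into a text of length $\ell$. There are at most $(2K\ell)^{d-1}$ such texts, and a member occurs in $S$ exactly when it occurs in one of them.

Theorem 3.2 gives $Q\in\tilde O(\ell^dK^{d-2})$ quadrants in total. Let $g$ be the indicator of their union, so $g(z_P)$ indicates whether $P$ occurs in $S$. To a rectangle $[a,a')\times[b,b')$ in chart $c$, assign the value
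$$g(c,a,b)-g(c,a',b)-g(c,a,b')+g(c,a',b').$$
These values are additive over partitions into rectangles and have magnitude at most $2$. Let $\psi(S)$ list them for all charts and all products of two dyadic subintervals of $[0,2K)$.

A union of $r\ge1$ quadrants in one chart is a staircase with at most $r$ outer and $r-1$ inner corners. Only unit squares at these corners have nonzero value. Each unit square lies in $O(\log^2\ell)$ dyadic rectangles, so $\|\psi(S)\|_2^2\in O(Q\log^2\ell)$.

Finally, $g(c,x,y)$ is the value of $[x,2K)\times[y,2K)$, which splits into $O(\log^2\ell)$ dyadic rectangles. □

*Proof of Lemma 4.4.* A *rod* is a member of $\mathcal F$ with side $K$ along axis $j$ and side one along the other axes. A description is a list of $\lfloor2\ell^d/K\rfloor$ entries, each either empty or a rod with a position at which it fits. It is decoded by writing the rods, in order, into a blank record. Thus $\ln|\mathcal X|\in O((\ell^d/K)\log(m\ell))$, and a uniform description can be sampled entry by entry.

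To encode $S$, take an inclusion-minimal set of rod occurrences that covers the same cells as all rod occurrences. No cell is covered three times, so the set has at most $2\ell^d/K$ elements. Its decoding is $S$ with the uncovered cells made blank.

Blanking creates no occurrences. Since $\mathcal F$ is closed under subarrays, every occurrence of a member of $\mathcal F_{j,K}$ is covered by rods, so it survives. □

*Proof of Theorem 4.1.* Divide the failure probability among the stages of Algorithm 1.

**Privacy.** Condition on $\mathcal F$ and on the factorizations, which are sampled using only $\mathcal F$. Each record now determines one description per class. Lemma B.2 applies because the norm bound of Lemma 4.3 holds for the decoding of every description. Composition gives $\varepsilon$-DP.

**Utility.** Patterns outside $\mathcal F$ have error $\tilde O(\ell^d/\varepsilon)$. Outside the allotted failure events, the error of a candidate is a sum of $O(\log^2\ell)$ Gaussians whose standard deviation is (1), up to polylogarithmic factors. Take a union bound over $\mathcal F$ and maximize over $1\le K\le\ell$.

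For approximate DP, use the ordinary Gaussian mechanism in step 3. The error is then $\tilde O\big((\ell^{d/2}+\sqrt{\ell^dK^{d-2}})/\varepsilon\big)\subseteq\tilde O(\ell^{d-1}/\varepsilon)$.

**Running Time.** Every stage takes polynomial time by Lemmas 4.2–4.4 and B.2. □

## E Occurrence Frequencies

Consider functions on a disjoint union of polynomially many grids, each with side $O(\ell)$ and dimension at most four. Such a function has *weight* at most $B$ if it is an explicitly given linear combination of box indicators whose coefficients have total magnitude at most $B$.

**Lemma E.1** (Releasing boxes). *If every record determines a function of weight at most $B$, their sum can be released under $\varepsilon$-DP with maximum error $\tilde O(B/\varepsilon)$, with probability at least $1-\beta$.*

*Proof.* This is the usual dyadic method (Dwork et al., 2010; Chan et al., 2011). Split every box into $O(\log^4\ell)$ dyadic boxes, and add Laplace noise to the total coefficient of each dyadic box. The sensitivity is $O(B\log^4\ell)$, and each point lies in $O(\log^4\ell)$ dyadic boxes. □

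### E.1 Stability under Substitutions

For a periodic string $P$, let $P^\flat$ be its longest prefix whose length is a multiple of its smallest period. Define $\rho_X(P)\doteq f_X(P)-f_X(P^\flat)$ for periodic $P$, and $\rho_X(P)\doteq f_X(P)$ otherwise.

**Lemma E.2** (Stable charts). *Let $\mathcal G$ contain at most $m$ nonempty strings of length at most $\ell$, none containing a blank. One can assign a point $z_P$ to each member, and a function $g_X$ to each text $X$ of length $\ell$, so that $g_X(z_P)=\rho_X(P)$. The blank text has $g_X=0$, and substituting one letter changes $g_X$ by a function of weight $O(\log^4(m\ell))$.*

*Proof.* Use separate grids for each of the $O(\log\ell)$ scales $K$, and for periodic and aperiodic members.

For aperiodic members, use the points of Section 3. Sum the quadrants recorded at all positions that are cuts of occurrences of these members. By the proof of Theorem 3.2, this counts each occurrence once. The contribution of a position depends only on letters within distance $2K$. By Lemma 3.1, a substitution changes $O(\log^3(m\ell))$ quadrants.

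Group the periodic members by the bi-infinite string obtained by repeating their smallest period, up to shift. Give each group one grid, and fix a representative $T$ with smallest period $q$. Write $P=T[z_1,z_3)$ and $P^\flat=T[z_1,z_2)$ with $0\le z_2<q$. Then $z_3<2q$. Put $z_P\doteq(z_1,z_2,z_3)$.

A *run* for $T$ is a maximal interval of $X$, of length at least $K/2$, that spells a substring of $T$. Write this substring as $T[s,e)$ with $0\le e<q$. By Lemma B.1, distinct runs at scale $K$, from the same or different groups, overlap in fewer than $K/4$ positions. Since $|P^\flat|\ge K/2$, each occurrence of $P^\flat$ lies in exactly one run.

The occurrences of $P^\flat$ in $T$ differ by multiples of $q$. Those in a given run that do not extend to $P$ therefore correspond to the $\sigma\in q\mathbb Z$ with
$$z_1\ge s+\sigma,\qquad z_2\le e+\sigma<z_3.$$
Only $\sigma\in\{0,q\}$ is possible. So each run contributes two boxes with coefficient $-1$, and the sum at $z_P$ is $\rho_X(P)$. A substitution affects only runs that contain or border its position. The overlap bound allows $O(1)$ such runs before and after the substitution. □

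### E.2 Counting Rectangles in a Planar Set

**Lemma E.3** (Rectangle counts). *For $A\subseteq[\ell]^2$, let $F_A(i,j)$ count the translates of $[i]\times[j]$ contained in $A$. Then $F_A$ has weight $O(|A|\log^2\ell)$.*

*Proof.* Put
$$\chi(i,j)\doteq F_A(i,j)-F_A(i+1,j)-F_A(i,j+1)+F_A(i+1,j+1).$$
Telescoping gives $F_A=\sum_{i,j\in[\ell]}\chi(i,j)\mathbf 1_{[i]\times[j]}$ and $\sum_{i,j}\chi(i,j)=|A|$. It therefore suffices to show that $\chi(i,j)\ge-25|A|/(ij)$.

Let $R\doteq\{0,\dots,i-1\}\times\{0,\dots,j-1\}$ and $Z\doteq\{z:z+R\subseteq A\}$. The grid graph induced on $Z$ has $F_A(i,j)$ vertices, $F_A(i+1,j)+F_A(i,j+1)$ edges, and $F_A(i+1,j+1)$ unit-square faces. By Euler's formula, $\chi(i,j)\ge-h$, where $h$ counts the other bounded faces.

Each of these faces contains a lattice point outside $Z$. Adjacent lattice points outside $Z$ lie in the same face. Walking in direction $(1,0)$, we thus find $z\notin Z$ in the face with $z+(1,0)\in Z$. Choose $b\in(z+R)\setminus A$. The set $b-R$ contains $z$ and avoids $Z$, so its $ij$ points all lie in the face.

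Charge the face to the $ij$ cells of $z+(1,0)+R\subseteq A$. If a cell $a$ is charged, then $b-R\subseteq a+[-2i,2i]\times[-2j,2j]$, a box with at most $25ij$ lattice points. The sets $b-R$ of different faces are disjoint, so $a$ is charged at most $25$ times. Hence $h\le25|A|/(ij)$. □

### E.3 Proof of Theorem 4.5

Compute $\mathcal F$ by Lemma 4.2, and estimate all other patterns by zero. First suppose $d=2$.

**Sweeping the Height.** Build the trie of the width-one candidates, read downward, and decompose it into heavy paths. For $P\in\mathcal F$, let $\bar P$ list the heavy paths of its columns. Apply Lemma E.2 to these strings.

For a record $S$, a top row $t$, and a height $h$, define a text $X_{t,h}$ of length $\ell$. Its $x$th letter is the heavy path of the node spelled by the $h$ cells of column $x$ starting at row $t$. The letter is blank if there is no such node or the cells leave the record.

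A heavy path has at most one node of each depth. Hence, for $P$ of height $h$, the periods of $\bar P$ are the horizontal periods of $P$, and $f_S(P)=\sum_tf_{X_{t,h}}(\bar P)$.

As $h$ grows from $1$ to $\ell+1$, each letter changes $O(\log m)$ times and ends blank. Over all $t$, this makes $O(\ell^2\log m)$ substitutions. Telescoping in $h$ shows that $(z,h)\mapsto\sum_tg_{X_{t,h}}(z)$ has weight $\tilde O(\ell^2)$.

Lemma E.1 now estimates $f_{\mathcal D}(P)$ when $P$ is horizontally aperiodic. Otherwise it estimates $f_{\mathcal D}(P)-f_{\mathcal D}(P')$, where $P'\in\mathcal F$ is $P$ trimmed to a whole number of its smallest horizontal periods. Repeat the construction with the axes exchanged, and apply it to $P'$.

It remains to handle patterns obtained by both trimmings. Each is an exact tiling, with at least eight copies in each direction, by a tile $U\in\mathcal F$. Since smallest periods were used, $U$ is *primitive*: it is not a proper repetition in either direction.

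**Tilings.** Let $A_U$ be the set of top-left positions at which the $3\times3$ tiling by $U$ occurs in $S$. Suppose that primitive tiles of sizes $p\times q$ and $p'\times q'$ share a position, with $p/p',q/q'\in[1/2,2]$. The two occurrences intersect in a rectangle with sides at least $p+p'$ and $q+q'$. By Lemma B.1, this rectangle has periods $\gcd(p,p')$ and $\gcd(q,q')$. It contains both tiles, so primitivity makes them equal. Grouping tile sides into dyadic ranges gives
$$\sum_U|A_U|\in O(\ell^2\log^2\ell).$$

Split $A_U$ into residue classes modulo $(p,q)$, and rescale each to a set $A\subseteq[\ell]^2$. The $(i+2)\times(j+2)$ tiling by $U$ occurs exactly $\sum_AF_A(i,j)$ times. With one grid per tile, Lemma E.3 bounds the total weight by $O(\ell^2\log^4\ell)$. A third use of Lemma E.1 releases these counts. Every candidate frequency is now a sum of at most three released values, each with error $\tilde O(\ell^2/\varepsilon)$.

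**Higher Dimensions.** View each candidate as a two-dimensional array whose letters are $(d-2)$-dimensional arrays. Choosing intervals on the last $d-2$ axes turns a record into at most $\ell^{2d-4}$ such two-dimensional arrays. Occurrence counts and weights add over them, so the weights become $\tilde O(\ell^{2d-2})$. This also covers the candidate error. All functions are computed explicitly in polynomial time, and composing the four stages completes the proof. □

## F Proof of the Lower Bounds

### F.1 Embedding Two-Way Marginals

Put $b\doteq\lceil d\log_2\ell\rceil+1$. Choose a set
$$I\subseteq\Big\{x\in\mathbb Z^d:\ x_i>b\text{ for all }i,\ \sum_ix_i=k\Big\}$$
whose size $M$ is the largest possible power of two. For large $C$, we have $576\le M\le k^{d-1}$ and $M\in\Theta(k^{d-1})$. The set $I$ is an antichain in the coordinatewise order.

Place $G\in\Theta((\ell/k)^d)$ cubes $o_t+[-k,k]^d$ inside $[\ell]^d$, with centers on a grid of spacing $5k$. Give them distinct binary labels $w_t$, indexed by $-b,\dots,b$, each having $b+1$ ones and a one at both ends. There are $\binom{2b-1}{b-1}\ge\ell^d$ such labels.

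Sets $A,B_1,\dots,B_G\subseteq I$ define a binary record as follows. In cube $t$, write $w_t$ on the diagonal cells $o_t+(i,\dots,i)$ with $|i|\le b$. Put ones at $o_t-x$ for $x\in A$ and at $o_t+y$ for $y\in B_t$. All other cells are zero.

For $x,y\in I$, let $P_{t,x,y}$ be the pattern on the box with corners $-x$ and $y$. It has $w_t$ on the diagonal through the origin, ones at $-x$ and $y$, and zeros elsewhere.

**Lemma F.1** (Embedding). *The pattern $P_{t,x,y}$ occurs once in this record if $x\in A$ and $y\in B_t$, and does not occur otherwise.*

*Proof.* The $b+3$ ones of the pattern form a chain. By the spacing, an occurrence places them in a single cube $t'$. The ones of that cube consist of $b+1$ diagonal cells, an antichain below them, and an antichain above them. The chain must use all the diagonal ones and one cell of each antichain.

The labels therefore align. This forces $t'=t$, fixes the position, and gives $x\in A$ and $y\in B_t$. Conversely, the box from $o_t-x$ to $o_t+y$ contains no other cell of either antichain. □

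For sign vectors $a\in\{\pm1\}^I$ and $v\in\{\pm1\}^{[G]\times I}$, define the *pair* $(a,v)$ to be two records. The first uses $A=\{x:a_x=1\}$ and $B_t=\{y:v_{t,y}=1\}$. The second uses the complements of these sets. By Lemma F.1, the pair contributes $(1+a_xv_{t,y})/2$ to both frequencies of $P_{t,x,y}$.

### F.2 Proof of Theorem 5.1

Take $r$ copies of each of $J$ random pairs $(a^{(i)},v^{(i)})$, and fill the rest of the dataset with zero records. Put $\tau\doteq rJ/2$ and $W\doteq\sum_ia^{(i)}(v^{(i)})^\top$. The frequency of $P_{t,x,y}$ is then $\tau+\frac r2W_{x,(t,y)}$.

Let $N\doteq GM^2$ be the number of entries of $W$, and let $\|W\|_1$ be the sum of their magnitudes. Let $Y$ be the sign matrix with entry $+1$ exactly at the reported patterns.

On success, $Y$ has the sign of $W$ wherever $|W|>2\alpha/r$, so $\langle Y,W\rangle\ge\|W\|_1-4\alpha N/r$. On failure, $\langle Y,W\rangle\ge-\|W\|_1$. In both constructions below, each entry of $W$ is a sum of $J$ independent uniform signs. Its second moment is $J$ and its fourth is at most $3J^2$, so Hölder's inequality gives expected magnitude at least $\sqrt{J/3}$. Consequently,
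$$\mathbb E\langle Y,W\rangle\ge N\big(\sqrt J/6-4\alpha/r\big).\tag{2}$$
We show that privacy bounds the left side by $N\sqrt J/12$. By (2), this implies $\alpha\ge r\sqrt J/48$. Let $H$ be an $M\times M$ Hadamard matrix with columns $H_i$.

**Pure Privacy.** Let $V$ be a uniform $M\times GM$ sign matrix. Use $J=M$ pairs, the $i$th formed by $H_i$ and row $i$ of $V$, so that $W=HV$. Set
$$r\doteq\Big\lfloor\min\Big\{\frac{GM}{576\,\varepsilon},\ \frac n{2M}\Big\}\Big\rfloor\ge1.$$
By group privacy, the law of $Y$ given $V$ is at most $e^{2rM\varepsilon}$ times its law on the all-zero dataset. Every sign matrix $Y$ satisfies $\langle Y,W\rangle=\langle H^\top Y,V\rangle$ and $\|H^\top Y\|_F^2=MN$. Hence, for $\lambda>0$,
$$\mathbb Ee^{\lambda\langle Y,W\rangle}\le\exp\big(2rM\varepsilon+\lambda^2MN/2\big).$$
Jensen's inequality with the best $\lambda$ gives $\mathbb E\langle Y,W\rangle\le2M\sqrt{r\varepsilon N}\le N\sqrt M/12$. Thus $\alpha\in\Omega(\min\{GM^{3/2}/\varepsilon,\ n/\sqrt M\})$, which is Item 1.

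**Approximate Privacy.** Take $k=\lfloor\ell/C\rfloor$ and use one cube, so that $N=M^2$. Let $V$ be a uniform $M\times M$ sign matrix, and use the $J=M^2$ pairs $(H_i,V_{ij}H_j)$. Then $W=HVH^\top$. Set $r\doteq\lfloor1/(576\,\varepsilon)\rfloor\ge1$, which gives $2rJ\le n$.

Let $\bar V\doteq\mathbb E[V\mid Y]$. The quantity $\mathbb E|\bar V_{ij}|$ is the total variation distance between the laws of $Y$ given $V_{ij}=1$ and given $V_{ij}=-1$. Flipping $V_{ij}$ replaces $2r$ records, so this distance is at most $2r(\varepsilon+\delta)\le4r\varepsilon$. Since $|\bar V_{ij}|\le1$ and $\|H^\top YH\|_F=M^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle Y,W\rangle=\mathbb E\langle H^\top YH,\bar V\rangle\le M^2\sqrt{4r\varepsilon M^2}\le M^3/12.$$
Thus $\alpha\ge rM/48\in\Omega(\ell^{d-1}/\varepsilon)$, which is Item 2. □

### F.3 Proof of Corollary 5.2

For the lower bound, apply Item 1 of Theorem 5.1 with an admissible $k$ within a factor $O(\log\ell)$ of $\kappa$. Since $n\ge\ell^d\kappa^{d-2}/\varepsilon$, both terms of the minimum are $\tilde\Omega(\ell^d\kappa^{(d-3)/2}/\varepsilon)$.

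For the upper bound, run Algorithm 1 on the classes with $K\le\kappa$. Their error is within the claimed bound by (1), and so is the error of omitted patterns.

A class with $K>\kappa$ exists only if $\kappa<\ell$, in which case $n=\ell^d\kappa^{d-2}/\varepsilon$. For such a class, apply Lemma B.3 to the descriptions of Lemma 4.4, with one query per candidate. The error is
$$\tilde O\Big(\sqrt{n\ell^d/(K\varepsilon)}\Big)\subseteq\tilde O\big(\ell^d\kappa^{(d-3)/2}/\varepsilon\big).$$
Composition over the $O(\log\ell)$ classes completes the proof. □
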